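# Almost-Everywhere Fixed-time Control under Spatiotemporal and Input Constraints: A Quadratic Program with a Small Continuous Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Program (QP) of Garg, Arabi and Panagou takes a control-affine system with bounded inputs safely to a goal set by a deadline, provided that one of its optimal slack variables is nowhere positive. We replace this hypothesis by open-loop solvability of the task. Suppose that the dynamics and the gradient of the barrier function are locally Lipschitz, the input set is a compact polytope, the safe set is compact with a strictly inward input at every boundary point, and the supremum of the minimum safe travel time is below the deadline. Then the Lyapunov function and one weight can be chosen so that the QP input, after an arbitrarily small continuous correction, keeps every solution starting in the interior safe and meets the deadline from an open set of full measure. For compact sets of interior initial states, the deadline guarantee needs no boundary condition. Examples show that the exceptional null set can be unavoidable, and that every Lipschitz feedback can be late on a set of positive measure. The results are existence theorems.

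## 1 Introduction

Many control tasks require a system with limited actuation to reach a goal by a given time without leaving a safe region. Combining Lyapunov and barrier inequalities in a QP is a standard way of computing feedback for safety-critical tasks [2]. Garg, Arabi and Panagou [1] add a fixed-time Lyapunov inequality and multiplicative slack variables. Their main theorem asserts that the deadline is met from the whole interior of the safe set if strict complementary slackness holds and the optimal Lyapunov slack satisfies $\delta_1^\star\le0$ there. Without this sign condition, their estimates may give a longer time and a smaller domain. The condition concerns the output of the QP, and it can fail for every Lyapunov function even when the task is easy (Section 4).

Later work on QPs treats optimized decay rates for safety [3, 4] and gives feasibility conditions for finite- or prescribed-time convergence with a given barrier function [5, 6]. The converse theorems in [7, 8] start from a successful Lipschitz feedback or a compatible pair of certificates. Under a compatibility assumption, the authors of [9] recover the maximal safe domain with a possibly nonsmooth certificate. Their feedback need not be continuous, and there is no deadline.

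Outside the QP literature, nearly minimal time is achieved by discontinuous patchy feedback [10, 11] and, for a class of systems, by hybrid feedback [12]. Smooth feedback can give convergence from almost every state [13, 14, 15], but these results provide no common deadline. We are not aware of a general result that combines a continuous static feedback, a hard deadline, and a set of initial states of full measure.

This paper provides such a result for locally Lipschitz data and a compact input polytope. The contributions are as follows.

- For a suitable Lyapunov function, the QP can be given all but an arbitrarily small fraction of the control authority without making any state of a compact, strictly solvable set unsolvable (Lemma 3).
- Repeating this step yields a continuous feedback that is on time from almost every state of that set (Theorem 1).
- For a compact safe set with strictly inward inputs, the conclusion of [1, Theorem 2] holds, up to a null set and an arbitrarily small correction, whenever the task is solvable in open loop with time to spare (Theorem 2). Neither the sign condition nor strict complementarity is assumed. Theorem 3 treats tasks that are solvable from only part of the safe set.

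Our regularity and boundary assumptions are stronger than those stated in [1], and our Lyapunov function is designed rather than given.

**Organization:** Sections 2 and 3 contain the problem and the preliminaries. Section 4 describes the limits of continuous feedback. Section 5 contains the main results, Section 6 a case study, and Section 7 the conclusions.

## 2 Problem Formulation

We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. The class $\mathcal C^{1,1}$ consists of functions with locally Lipschitz gradient. Consider

$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{v\mid A_uv\le b_u\}. \tag{1}$$

The safe and goal sets are $S_S=\{h_S\le0\}$ and $S_G=\{h_G\le0\}$, and the deadline is $T>0$. Put $\Omega=\{h_S<0\}$ and $G=\operatorname{int}(S_G)$. The first assumption is in force throughout. The other two are used only where stated.

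**Assumption 1.** The maps $f,g$ are locally Lipschitz, $h_S\in\mathcal C^{1,1}$, $h_G$ is continuous, and $\mathcal U$ is nonempty and compact.

**Assumption 2.** The set $S_S$ is compact, and $\min_{v\in\mathcal U}\nabla h_S(x)\cdot F(x,v)<0$ whenever $h_S(x)=0$.

**Assumption 3.** We have $S_G\subset\Omega$, the function $h_G\in\mathcal C^{1,1}$ has compact sublevel sets, and $\min_{v\in\mathcal U}\nabla h_G(x)\cdot F(x,v)<0$ whenever $h_G(x)=0$.

For an open set $O$ and $x\in O$, let $T^*_{F,O}(x)$ be the infimum of the times at which a measurable $\mathcal U$-valued control can bring $x$ into $G$ along a trajectory in $O$. The minimum safe travel time is $T^*=T^*_{F,\Omega}$.

The next definition adapts that of [1] to closed loops that may have several solutions.

**Definition 1 (FxT-DoA).** An open set $D$ is a fixed-time domain of attraction for a continuous feedback if, for every $x(0)\in D$, there is $t\in[0,T)$ such that the closed-loop solution is unique on $[0,t]$, stays in $D$, and satisfies $x(t)\in G$. The infimum of such $t$ is the *arrival time*.

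**Problem 1.** Find a continuous feedback $u:\Omega\to\mathcal U$ that keeps all solutions in $\Omega$ and has a FxT-DoA $D\subset\Omega$ as large as possible.

Every such $D$ is contained in $\{T^*<T\}$.

## 3 Preliminaries

### 3.1 Tasks and restrictions

A *system* is any $F$ of the form (1) with locally Lipschitz coefficients and input set $\mathcal U$. The lemmas below apply to every system.

**Definition 2.** A *task* $(O,K,\psi)$ consists of a bounded open set $O$, a compact set $K\subset O\setminus G$, and a continuous function $\psi:K\to(0,T]$. A system $F$ is *admissible* for the task if $T^*_{F,O}<\psi$ on $K$.

Measurable controls can be approximated in $L^1$ by continuous $\mathcal U$-valued controls. Moreover, a control that brings one state into $G$ within $O$ does the same for nearby states. Hence $T^*_{F,O}$ is upper semicontinuous, and the following holds for every open $O$.

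**(C)** If $T^*_{F,O}<\psi$ on a compact set $K$, with $\psi$ continuous, then finitely many compact sets $K_l\subset K$ cover $K$, and for each $l$ one continuous control $u_l$ brings all of $K_l$ into $G$, within $O$, at a time $\tau_l<\min_{K_l}\psi$.

Given locally Lipschitz maps $\chi:\mathbb R^n\to[0,1]$ and $k:\mathbb R^n\to\mathcal U$, the *restriction of $F$ by $(\chi,k)$* is the system

$$(x,v)\mapsto F\big(x,\ \chi(x)k(x)+(1-\chi(x))v\big).$$

It assigns the fraction $\chi$ of the control authority to the feedback $k$.

### 3.2 Piecewise smooth Lyapunov functions

For functions $W_1,\dots,W_M\in\mathcal C^{1,1}$, put $W=\min_iW_i$ and $Q=\{x\notin G\mid W(x)\le T\}$. An index $i$ is *active* at $x$ if $W_i(x)=W(x)$.

**Definition 3.** The family $\{W_i\}$ is a *library* for a system and a task if:

- **(L1)** $Q$ is a compact subset of $O$, $W\ge0$ on $Q$, and $W<\psi$ on $K$.
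- **(L2)** $\min_{v\in\mathcal U}\nabla W_i(x)\cdot F(x,v)<-1$ whenever $x\in Q$ and $i$ is active at $x$.

**Lemma 1.** *Every admissible system has a library of positive quadratic functions for which the inequality in (L2) holds with constant inputs $v=u_i$.*

The proof is in Appendix A. The use of piecewise quadratic functions for nearly optimal synthesis follows [10, 11].

We smooth $W$ by the usual soft minimum (see, e.g., [17]). For $\varepsilon>0$, put

$$W^\varepsilon=-\varepsilon\log\sum_ie^{-W_i/\varepsilon},\qquad\theta_i^\varepsilon=e^{(W^\varepsilon-W_i)/\varepsilon}.$$

Then $\theta^\varepsilon$ is a probability vector, $\nabla W^\varepsilon=\sum_i\theta_i^\varepsilon\nabla W_i$, and $W-\varepsilon\log M\le W^\varepsilon\le W$. The definition also gives:

**(S)** If $\varepsilon_l\to0$ and $x_l\to x$, then $\theta_i^{\varepsilon_l}(x_l)\to0$ for every index $i$ that is not active at $x$.

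## 4 Fixed-time convergence under continuous feedback

### 4.1 Motivating example

Let $\dot x=u$ with $|u|\le1$, and take

$$h_S=x^2-9,\qquad h_G=(x^2-1)(x^2-4),\qquad T=3/2.$$

Assumptions 1–3 hold and $T^*\le1$. On $(-1,1)$, the controller must choose between the two components of the goal.

For $0<r<1/2$, consider $u(x)=\operatorname{sign}(x)\min\{1,\sqrt{|x|/r}\}$ on this interval. Every nonzero state reaches $S_G$ within time $1+r$. At the origin uniqueness fails: some solutions are on time, and one stays at rest. This loss of uniqueness is necessary.

### 4.2 Limits of closed loops with unique solutions

The following is a finite-time form of the classical obstructions to continuous stabilization [16].

**Proposition 1.**

1. *In the example above, every continuous feedback has a solution that does not reach $S_G$ by time $T$. If solutions are unique in forward time, this happens from an open interval of initial states.*
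2. *For a general system, suppose that $\Omega$ contains a loop that is not homotopic in $\Omega$ to a loop in $S_G$. If a continuous feedback has unique solutions that stay in $\Omega$ on $[0,T]$, then $x(T)\notin S_G$ for a nonempty open set of initial states.*

**Proof.** 1) If $u$ has no zero in $(-1,1)$, we may assume by symmetry that it is positive there. All states in $(-1,-1/2)$ are then late. If $u$ has a zero in $(-1,1)$, the constant solution there never arrives. Forward uniqueness implies continuous dependence, so in that case nearby states are late too.

2) The flow is continuous, so $\{x(0)\mid x(T)\notin S_G\}$ is open. If this set were empty, the flow would deform every loop in $\Omega$ into $S_G$. ∎

In the example, the hypothesis $\delta_1^\star\le0$ of [1] therefore fails for every Lyapunov function, since it would put all solutions of a continuous closed loop on time.

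## 5 Main results

### 5.1 QP formulation

We use the QP of [1], with a positive function $V$ in place of $h_G$:

$$\begin{aligned}\min_{v,\delta_1,\delta_2}\quad&\tfrac12v^THv+\tfrac12w_1\delta_1^2+\tfrac12w_2\delta_2^2+q\delta_1\\ \text{s.t.}\quad&A_uv\le b_u,\\&\nabla V\cdot F(x,v)\le\delta_1V-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu},\\&\nabla h_S\cdot F(x,v)\le-\delta_2h_S.\end{aligned}\tag{2}$$

Here $H\succ0$, $w_1,w_2>0$ and $\mu>1$ are arbitrary and fixed, and $\alpha=\mu\pi/(2T)$. Only $V$ and $q>0$ will be chosen. The optimal input is denoted by $v^\star(x)$.

To eliminate the slack variables, put

$$b(w)=2\alpha\cosh(w/\mu),\qquad\ell(a)=\min_{\delta\ge a}\Big(\delta+\frac{w_1\delta^2}{2q}\Big).$$

The function $\ell$ is convex, with $\ell'(a)=(1+w_1a/q)_+$. For $d\ge0$ define

$$J(x,w,p,v)=\frac1{2q}\left[v^THv+\frac{w_2\,(\nabla h_S\cdot F(x,v))_+^2}{\max\{|h_S(x)|,d\}^2}\right]+\ell\big(p\cdot F(x,v)+b(w)\big)-b(w).$$

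**Lemma 2.** *Let $V\in\mathcal C^{1,1}$ be positive. The QP (2) has a unique solution at each $x\in\Omega$. The input $v^\star(x)$ minimizes $J(x,\log V,\nabla\log V,\cdot)$ over $\mathcal U$ with $d=0$, and it is locally Lipschitz on $\Omega$. For $d>0$, the minimizer $\kappa(x,w,p)$ of $J$ over $\mathcal U$ is locally Lipschitz on $\mathbb R^{2n+1}$.*

**Proof.** With $w=\log V$ and $p=\nabla\log V$, the last two constraints read $\delta_1\ge p\cdot F+b(w)$ and $\delta_2\ge\nabla h_S\cdot F/|h_S|$. Minimizing over the slack variables leaves the cost $q(J+b(w))$.

The function $J$ is strongly convex in $v$, with modulus $c=\lambda_{\min}(H)/q$. Let $v,v'$ be its minimizers for two values $z,z'$ of $(x,w,p)$. Adding their variational inequalities gives

$$c\|v-v'\|\le\|\nabla_vJ(z,v')-\nabla_vJ(z',v')\|.$$

The gradient $\nabla_vJ$ is locally Lipschitz in $z$, uniformly in $v\in\mathcal U$. ∎

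For continuous $f,g$ and $\mathcal C^1$ functions $V,h_S$, the same standard estimate gives continuity of $v^\star$. No complementarity assumption is needed.

For fixed $d>0$, the following holds uniformly for $v\in\mathcal U$ and $(x,w,p)$ in a compact set:

$$J\to p\cdot F(x,v)\quad\text{and}\quad\ell'\big(p\cdot F(x,v)+b(w)\big)\to1\qquad\text{as }q\to\infty.\tag{3}$$

Given a library, we take

$$V=e^{W^\varepsilon},\qquad v_\varepsilon(x)=\kappa\big(x,W^\varepsilon(x),\nabla W^\varepsilon(x)\big).$$

Thus $v_\varepsilon=v^\star$ on $\{h_S\le-d\}$.

Where several indices are nearly active, their gradients may cancel and the QP may stall. The next lemma shows that any positive amount of remaining authority suffices to escape with little loss of time.

**Lemma 3.** *Fix a library for $F$ and $d>0$. There is $q_0$ such that, for every $q\ge q_0$ and $\lambda\in(0,1]$, the restriction of $F$ by $(1-\lambda,v_\varepsilon)$ is admissible for all sufficiently small $\varepsilon>0$.*

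**Proof.** Let $Z$ be the compact set of triples $(x,W(x),\theta)$, where $x\in Q$ and $\theta$ is a probability vector supported on the indices active at $x$. Put $p=\sum_i\theta_i\nabla W_i(x)$. By compactness, the minimum in (L2) is at most $-1-4\sigma$ for some $\sigma>0$. Using (3), choose $q_0$ so that $|J-p\cdot F|\le\sigma$ and $\ell'>0$ on $Z\times\mathcal U$ for $q\ge q_0$.

*Step 1: fast time.* Along a trajectory of the restricted system, put $w=W^\varepsilon(x)$, $\theta=\theta^\varepsilon(x)$ and $r=(w-w(0))/\varepsilon$. In the time $s=t/\varepsilon$,

$$x'=\varepsilon\Phi,\qquad w'=\varepsilon\,p\cdot\Phi,\qquad\theta_i'=\theta_i\,(p-\nabla W_i)\cdot\Phi,\qquad r'=p\cdot\Phi,\tag{4}$$

where $\Phi=(1-\lambda)F(x,\kappa(x,w,p))+\lambda F(x,v)$. This system is locally Lipschitz and is also defined at $\varepsilon=0$. In that case $x$ and $w$ are constant, and the support of $\theta$ is preserved.

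*Step 2: the case $\varepsilon=0$.* We claim that from each point of $Z$, with $r(0)=0$, some control achieves $r(S)<-S$ for some $S>0$.

Fix $x\in Q$ and $w=W(x)$, and let $E(\theta)=\min_{v\in\mathcal U}J(x,w,p,v)$. The minimizer is unique and $J$ is $\mathcal C^1$ in $p$, so the envelope theorem applies. Under the choice $v=\kappa$ it gives

$$E'=-\ell'\sum_i\theta_i\big((\nabla W_i-p)\cdot F(x,\kappa)\big)^2\le0.\tag{5}$$

This is the variance identity familiar from replicator dynamics [18]. Once $E<-1-2\sigma$, the choice $v=\kappa$ gives $r'\le E+\sigma<-1-\sigma$ for all later times. It therefore suffices to reach $\{E<-1-2\sigma\}$.

Let $B$ be the set of probability vectors on the active indices from which this cannot be done. It is closed, and it is forward invariant under every control. Suppose that $B$ is nonempty. Choose $I$ minimal under inclusion among the supports of its elements, and let $B_I$ consist of the elements supported in $I$. Then $B_I$ is nonempty, compact and forward invariant. By minimality, each of its elements has support exactly $I$. Hence the coordinates $\theta_i$, $i\in I$, are bounded away from zero on $B_I$.

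Let $\theta^\circ$ minimize $E$ on $B_I$, and let $u^\circ$ be the corresponding value of $\kappa$. By invariance, the derivative (5) vanishes at $\theta^\circ$. Thus $\nabla W_i\cdot F(x,u^\circ)$ is the same for all $i\in I$. Since $J$ depends on $p$ only through $p\cdot F$, the input $u^\circ$ has cost $E(\theta^\circ)$ at every $\theta\in B_I$. Since $E\ge E(\theta^\circ)$ there and the minimizer is unique, $\kappa=u^\circ$ throughout $B_I$.

Now fix $j\in I$ and $v_j\in\mathcal U$ with $\nabla W_j\cdot F(x,v_j)\le-1-4\sigma$. Apply the constant control $v_j$ from $\theta^\circ$. The trajectory stays in $B_I$, so for $i\in I$,

$$\big(\log(\theta_i/\theta_j)\big)'=\lambda\,(\nabla W_j-\nabla W_i)\cdot F(x,v_j).$$

The right side is constant and the logarithm is bounded, so the constant is zero. Consequently $p\cdot F(x,v_j)\le-1-4\sigma$ at $\theta^\circ$, and $E(\theta^\circ)\le-1-3\sigma$. This contradicts $\theta^\circ\in B$ and proves the claim.

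*Step 3: small $\varepsilon$.* For a fixed open-loop control and a fixed $S$, the inequality $r(S)<-S$ persists for nearby initial data in (4) and small $\varepsilon$. Cover $Z$ by finitely many such neighborhoods. By (S) and compactness, their union contains $(x,W^\varepsilon(x),\theta^\varepsilon(x))$ for all $x\in Q$ when $\varepsilon$ is small. Hence from every $x\in Q$ there is a step of duration $\varepsilon S$ over which $W^\varepsilon$ drops by more than $\varepsilon S$. The number $S$ ranges over a fixed finite set.

Starting at $x_0\in K$, concatenate such steps as long as their endpoints lie in $Q$. Each step moves the state by $O(\varepsilon)$. Thus, for a constant $c$ independent of $x_0$ and $\varepsilon$, and for small $\varepsilon$,

$$W(x(t))+t\le W(x_0)+c\varepsilon<\psi(x_0)\le T\tag{6}$$

along the whole trajectory. Since $W\ge0$ on $Q$, the process ends. By (6), it ends in $G$. Up to and including the first entry time $t_0$ into $G$, the trajectory lies in $Q\subset O$, and (6) gives $t_0<\psi(x_0)$. Since $O$ is open, the restriction is admissible. ∎

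### 5.2 Continuity of the controller

Lemma 3 reduces the remaining authority everywhere. The next lemma removes it completely along the trajectories of most initial states.

**Lemma 4.** *Let $F$ be admissible and $\gamma>0$. There are smooth $\chi,k$ and a compact set $C\subset K$ with $|K\setminus C|<\gamma$ such that:*

1. *the restriction of $F$ by $(\chi,k)$ is admissible;*
2. *from each $x_0\in C$, the solution of $\dot x=F(x,k(x))$ stays in $O\cap\operatorname{int}\{\chi=1\}$ up to a time $t<\psi(x_0)$ at which it lies in $G$.*

The proof is in Appendix B. Both lemmas preserve admissibility on all of $K$, so they can be alternated indefinitely.

**Theorem 1.** *Let $F$ be admissible for $(O,K,\psi)$. There is a continuous feedback $k:\mathbb R^n\to\mathcal U$ with a FxT-DoA $D$, where $G\cap O\subset D\subset O$, such that:*

1. *almost every $x_0\in K$ lies in $D$ and has arrival time less than $\psi(x_0)$;*
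2. *from every $x_0\in K$, some closed-loop solution reaches $S_G$ by time $\psi(x_0)$ without leaving $\overline O$.*

**Proof.** Put $F_0=F$. Obtain $F_j$ from $F_{j-1}$ by first applying Lemma 4 with $\gamma=1/j$, which provides a set $C_j$, and then applying Lemmas 1 and 3 with $\lambda=1/2$ and $d=1$. Every $F_j$ is admissible and has the form

$$F_j(x,v)=F\big(x,a_j(x)+\lambda_j(x)v\big),\qquad0\le\lambda_j\le2^{-j},$$

with $a_j,\lambda_j$ locally Lipschitz. Since $\mathcal U$ is convex, the compact sets $a_j(x)+\lambda_j(x)\mathcal U\subset\mathcal U$ are nested. Their intersection is a single point $k(x)$. For fixed $v\in\mathcal U$, the functions $a_j+\lambda_jv$ converge uniformly to $k$, so $k$ is continuous.

Let $\mathcal L=O\cap\bigcup_j\operatorname{int}\{\lambda_j=0\}$. On this open set $k$ agrees locally with some $a_j$, so it is locally Lipschitz. Let $D$ consist of $G\cap O$ and of all states whose solution stays in $\mathcal L$ up to a time $t<T$ at which it lies in $G$. Local uniqueness and continuous dependence show that $D$ is a FxT-DoA. By Lemma 4, every $x_0\in C_j$ lies in $D$ and has arrival time less than $\psi(x_0)$. Since $|K\setminus\bigcup_jC_j|=0$, assertion 1 follows.

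For any $x_0\in K$, admissibility of $F_j$ gives a trajectory $x_j$ in $O$ that reaches $G$ before time $\psi(x_0)$. Since $O$ is bounded, $\dot x_j=F(x_j,k(x_j))+O(2^{-j})$. The Arzelà–Ascoli theorem gives the solution in assertion 2. ∎

### 5.3 Safety and fixed-time convergence

We can now replace the hypothesis on $\delta_1^\star$ by a hypothesis on the task.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\sup_{x\in\Omega}T^*(x)<T.\tag{7}$$

*For every $\eta>0$ there are a positive $V\in\mathcal C^{1,1}$, a weight $q>0$, and a continuous feedback $u:\Omega\to\mathcal U$ with $\|u-v^\star\|\le\eta$ on $\Omega$, such that:*

1. *every maximal closed-loop solution starting in $\Omega$ exists and stays in $\Omega$ for all $t\ge0$;*
2. *there is a FxT-DoA $D\subset\Omega$ with $|\Omega\setminus D|=0$;*
3. *from every state in $\Omega$, at least one solution reaches $S_G$ by time $T$.*

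*If Assumption 3 also holds, the choices can be made so that no solution leaves $S_G$. In that case $x(T)\in S_G$ for all $x(0)\in D$.*

**Proof.** *Step 1: a library compatible with the boundary.* Assumption 2 and a partition of unity give a smooth $k_0:\mathbb R^n\to\mathcal U$, a constant $c_0>0$, and a bounded open neighborhood $N$ of $\{h_S=0\}$ on which $\nabla h_S\cdot F(x,k_0)\le-c_0$. Consider the task

$$O=\Omega\cup N,\qquad K=S_S\setminus G,\qquad\psi\equiv T.$$

Choose $T_0\in(\sup_\Omega T^*,T)$. Then choose $d_1>0$ with $\{-d_1\le h_S\le0\}\subset N$ and $d_1/c_0<T-T_0$. The feedback $k_0$ takes every point of $S_S$ to $\{h_S\le-d_1\}$ within time $d_1/c_0$. By (C), all points of the latter set can reach $G$ before time $T_0$ inside $\{h_S<-2d_2\}$, for some $d_2\in(0,d_1)$.

Let $\chi$ be a locally Lipschitz cutoff equal to $0$ on $\{h_S\le-2d_2\}$ and to $1$ on $\{h_S\ge-d_2\}$. The trajectories just described show that the restriction of $F$ by $(\chi,k_0)$ is admissible. Lemma 1 gives a library $\{W_i\}$ for it. This is also a library for $F$, and on $\{h_S\ge-d_2\}$ the inequality in (L2) holds with $v=k_0(x)$.

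*Step 2: steepening near the boundary.* Let $P$ bound $|\nabla W_i\cdot F|$ on $S_S\times\mathcal U$ for all $i$, and put $\Lambda=(4P+2)/c_0$. Choose a small $d\in(0,d_2)$ and a smooth nondecreasing function $\zeta$ with

$$\zeta=0\ \text{ on }(-\infty,-d_2],\qquad\zeta'=\Lambda\ \text{ on }[-d,0],\qquad\zeta(0)<\min_K(T-W).$$

Replace each $W_i$ by $W_i+\zeta(h_S)$. The active indices are unchanged, $Q$ can only shrink, and (L1) still holds. Property (L2) holds as well, because $\zeta'(h_S)\nabla h_S\cdot F(x,k_0)\le0$ on $O$. From now on we use this library and this value of $d$.

*Step 3: the controller.* Take $q\ge q_0$ so large that, by (3),

$$\nabla W^\varepsilon\cdot F(x,v_\varepsilon)\le\min_{v\in\mathcal U}\nabla W^\varepsilon\cdot F(x,v)+\tfrac12\qquad(x\in\overline O,\ 0<\varepsilon\le1).\tag{8}$$

On the strip $\{-d\le h_S\le0\}$, comparison with $v=k_0(x)$ gives

$$\Lambda\,\nabla h_S\cdot F(x,v_\varepsilon)\le-\Lambda c_0+2P+\tfrac12\le-\Lambda c_0/2.$$

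The safety term of $J$ therefore vanishes at $v_\varepsilon$ on this strip. On $\Omega$, the cost with $d=0$ is at least the truncated cost, with equality at $v_\varepsilon$. Hence $v_\varepsilon=v^\star$ on all of $\Omega$.

Choose $\lambda\in(0,1]$, independently of $\varepsilon$, so small that $\lambda\operatorname{diam}\mathcal U\le\eta$ and every input in $(1-\lambda)v_\varepsilon(x)+\lambda\mathcal U$ gives $\dot h_S<0$ on the strip. Then choose $\varepsilon$ by Lemma 3. Apply Theorem 1 to the restriction of $F$ by $(1-\lambda,v_\varepsilon)$, obtaining $k$, and set

$$u=(1-\lambda)v_\varepsilon+\lambda k.\tag{9}$$

The inequality $\dot h_S<0$ on the strip and compactness of $S_S$ give assertion 1. Assertions 2 and 3 follow from Theorem 1, after intersecting its domain with $\Omega$.

*Step 4: staying in the goal.* Under Assumption 3 we have $G=\{h_G<0\}$. In Step 1, take $d_2$ so small that $S_G\subset\{h_S<-2d_2\}$. Before Step 2, add $W_0=\Lambda_Gh_G$ to the library. For large $\Lambda_G$, the set $\{0\le W_0\le T\}$ lies in an arbitrarily small neighborhood of $\partial S_G$, and $\min_v\nabla W_0\cdot F<-1$ on it. The enlarged family is therefore a library. Step 2 does not alter it near $S_G$.

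On $\partial S_G$ only $W_0$ is active, since the other functions are positive. Hence $\nabla W^\varepsilon\to\nabla W_0$ uniformly there, and (8) gives $\nabla W_0\cdot F(x,v_\varepsilon)\le-1/4$ for small $\varepsilon$. If $\lambda$ is small enough, again independently of $\varepsilon$, then (9) gives $\dot h_G<0$ on $\partial S_G$. No solution can leave $S_G$. ∎

**Remark 1.** Under Assumption 3, assertion 3 implies $\sup_\Omega T^*\le T$. Thus (7) is necessary apart from the case of equality. Proposition 1 shows that the null set cannot be removed in general. Together with Lemma 2, it also shows that $\eta=0$ is impossible in general for $V\in\mathcal C^{1,1}$.

The last result applies when the task is solvable from only part of the safe set, or when Assumption 2 fails.

**Theorem 3.** *Let Assumption 1 hold. Let $K\subset\Omega\setminus G$ be compact, and let $\psi$ be continuous with $T^*<\psi\le T$ on $K$. For every $\eta>0$ there are a positive $V\in\mathcal C^{1,1}$, a weight $q>0$, and a continuous feedback $u:\Omega\to\mathcal U$ with $\|u-v^\star\|\le\eta$, such that:*

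1. *a FxT-DoA $D\subset\Omega$ contains almost every $x_0\in K$, with arrival time less than $\psi(x_0)$;*
2. *from every $x_0\in K$, some solution reaches $S_G$ within $\Omega$ by time $\psi(x_0)$;*
3. *if $S_S$ is compact, and $\nabla h_S\ne0$ and $\min_v\nabla h_S\cdot F\le0$ on $\{h_S=0\}$, then every maximal solution starting in $\Omega$ stays there for all $t\ge0$.*

*Under Assumption 3, the choices can be made so that no solution leaves $S_G$.*

**Proof.** By (C), the system is admissible for $(O,K,\psi)$ for some bounded open $O$ with $\overline O\subset\Omega$. Choose $d>0$ with $\overline O\subset\{h_S<-d\}$. Lemmas 1 and 3 and Theorem 1 give a feedback (9) with $\lambda\operatorname{diam}\mathcal U\le\eta$. Under Assumption 3, take $O\supset S_G$ and add $W_0$ as in Step 4 above.

Blend this feedback with $v^\star$, using a cutoff that equals $1$ on $\overline O$ and has compact support in $\{h_S<-d\}$. The resulting $u$ satisfies assertions 1 and 2, and it equals $v^\star$ near $\{h_S=0\}$.

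For assertion 3, the function $\min_v\nabla h_S\cdot F$ is locally Lipschitz and is nonpositive on the compact regular level set $\{h_S=0\}$. It is therefore at most $\rho|h_S|$ on $\Omega$, for some constant $\rho$. Hence (2) has a feasible point with $\delta_2=\rho$ and with cost bounded uniformly on $\Omega$. The cost terms not involving $\delta_2$ sum to at least $-q^2/(2w_1)$, so $\delta_2^\star$ is bounded. Thus $|h_S|$ decays at most exponentially near the boundary and cannot vanish in finite time. ∎

**Remark 2.** If $T^*$ is continuous on $K$, we may take $\psi=\min\{T^*+\eta,T\}$. Almost every state in $K$ then arrives within $\eta$ of its minimum time.

## 6 Case Study

Consider a planar robot $\dot x=u$, $u\in[-1,1]^2$, that must pass a circular obstacle. Let

$$h_S=(\|x\|^2-1)(\|x\|^2-9),\qquad h_G=\|x-(2,0)\|^2-\tfrac14.$$

Assumptions 1–3 hold. Moving radially to the circle of radius $2$ and then along it shows that $T^*\le1+2\pi<8$. For $T=8$, Theorem 2 gives a continuous feedback, arbitrarily close to a QP input, under which every solution from $\Omega$ is safe and almost every initial state satisfies $x(8)\in S_G$.

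The circle of radius $2$ cannot be deformed into $S_G$ within $\Omega$. By Proposition 1, no locally Lipschitz feedback has these two properties, for any deadline.

## 7 Conclusions

For locally Lipschitz data and a compact safe set with strictly inward inputs, open-loop solvability with time to spare can replace the slack condition of [1]. The price is an arbitrarily small continuous correction and a null set of initial states, from which solutions remain safe but may be late.

The construction uses open-loop solutions of the task and infinitely many refinement steps. We give no bound on its complexity or on the modulus of continuity, and we do not claim that the deadline is robust near the exceptional set. Two questions remain open: whether the feedback can be made Hölder continuous, and whether the correction can be absorbed into a function $V$ that is only $\mathcal C^1$.

## A Proof of Lemma 1

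For $y\in K$, choose a continuous control $u_y$ whose trajectory $\xi_y$ stays in $O$ and lies in $G$ at a time $\tau_y<\psi(y)$. Choose $\sigma_y>0$ with $\sigma_y+(1+\sigma_y)\tau_y<\psi(y)$.

Take $r>0$ so that the closed $r$-neighborhood of the trajectory lies in $O$ and the closed $r$-ball about its endpoint lies in $G$. Let $L$ be a Lipschitz constant of $F(\cdot,v)$ on that neighborhood, uniform in $v\in\mathcal U$. Choose $A$ with $Ae^{-2L\tau_y}r^2>T$. The constants $r,L,A$ depend on $y$. For $t\in[0,\tau_y]$ define

$$W_{y,t}(x)=\sigma_y+(1+\sigma_y)(\tau_y-t)+Ae^{-2Lt}\|x-\xi_y(t)\|^2.$$

If $W_{y,t}(x)\le T$, then $\|x-\xi_y(t)\|<r$, and the Lipschitz bound gives

$$\partial_tW_{y,t}(x)+\nabla W_{y,t}(x)\cdot F(x,u_y(t))\le-1-\sigma_y.\tag{10}$$

Finitely many of the relatively open sets $\{x\in K\mid W_{y,0}(x)<\psi(x)\}$ cover $K$. Keep only these $y$, so that the pairs $(y,t)$ form a compact index set $\mathcal I$.

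Suppose that $x\notin G$ and that $(y,t)$ minimizes $W_{y,t}(x)$ over $\mathcal I$, with value at most $T$. Then $t<\tau_y$ by the choice of $r$, so $\partial_tW_{y,t}(x)\ge0$. By (10),

$$\nabla W_{y,t}(x)\cdot F(x,u_y(t))<-1.\tag{11}$$

The same conclusion holds for minimizers over any sufficiently dense finite subset of $\mathcal I$. Otherwise, take violations for a sequence of subsets with mesh tending to zero. A subsequence converges to a point $x\notin G$ and a minimizer over $\mathcal I$, of value at most $T$, that violates (11).

Choose such a finite subset containing all the pairs $(y,0)$. Its functions satisfy (L1), and they satisfy (L2) with the constant inputs $u_y(t)$. ∎

## B Proof of Lemma 4

For a smooth feedback $k$, let $\phi_t$ be the closed-loop flow. Let $\tau_k(x)$ be the infimum of the times $t$ such that $\phi_t(x)\in G$ and the solution stays in $O$ on $[0,t]$. The function $\tau_k:O\to[0,\infty]$ is upper semicontinuous.

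*Step 1: for any task for which $F$ is admissible, a smooth $k$ achieves $\tau_k<\psi$ on $K$ outside a set of arbitrarily small measure.* The argument uses the density method of [14] and the convexity observed in [15].

Take the library and the inputs $u_i$ from Lemma 1, and put

$$k=\sum_i\theta_i^\varepsilon u_i,\qquad\varrho=\sum_ie^{-W_i/\varepsilon}.$$

Since $F$ is affine in the input, $\varrho F(\cdot,k)=\sum_ie^{-W_i/\varepsilon}F(\cdot,u_i)$. If $f,g$ are $\mathcal C^1$, then

$$\operatorname{div}\big(\varrho F(\cdot,k)\big)=\varrho\sum_i\theta_i^\varepsilon\Big(-\frac1\varepsilon\nabla W_i\cdot F(\cdot,u_i)+\operatorname{div}F(\cdot,u_i)\Big).$$

By (L2), (S) and compactness, there is $\sigma_0>0$ such that $\sum_i\theta_i^\varepsilon\nabla W_i\cdot F(\cdot,u_i)\le-1-\sigma_0$ on $Q$ for all small $\varepsilon$. The divergence therefore exceeds $\varrho/\varepsilon$ near $Q$ when $\varepsilon$ is small. For every compact set $A$ whose trajectories stay in $Q$ on $[0,t]$, Liouville's formula gives

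$$\int_{\phi_t(A)}\varrho\ \ge\ e^{t/\varepsilon}\int_A\varrho.\tag{12}$$

For locally Lipschitz $f,g$, apply this argument to their mollifications. These converge uniformly near $Q$ and have uniformly bounded derivatives there, so the threshold for $\varepsilon$ is uniform. For fixed $\varepsilon$, the images of $A$ under the mollified flows eventually lie in any given neighborhood of the compact set $\phi_t(A)$. Hence (12) passes to the limit.

For $\sigma>0$ and $a,t\ge0$, let $A_{a,t}$ be the compact set of $x\in K$ such that

$$W(x)\le a,\qquad\phi_s(x)\in Q\ \ (0\le s\le t),\qquad W(\phi_t(x))\ge a-t+\sigma.$$

Since $e^{-W/\varepsilon}\le\varrho\le Me^{-W/\varepsilon}$, inequality (12) yields

$$|A_{a,t}|\le M|Q|e^{-\sigma/\varepsilon}.$$

Let $a$ and $t$ range over the multiples of $\sigma$ in $[0,T+\sigma]$. For fixed $\sigma$, the measure of the union of these sets tends to zero with $\varepsilon$.

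Along trajectories in $Q$, the function $W$ is Lipschitz in time with a constant $c$ independent of $\varepsilon$. Let $x\in K$ lie outside the union. Rounding $W(x)$ up and $s$ down to multiples of $\sigma$ gives

$$W(\phi_s(x))+s\le W(x)+(c+3)\sigma$$

as long as $s\le T$ and the trajectory has stayed in $Q$. Choose $\sigma$ so that $(c+3)\sigma<\min_K(\psi-W)$. Since $W\ge0$ on $Q$, the trajectory leaves $Q$ before time $\psi(x)$. It does so at a point where $W<T$, and hence it enters $G$. This proves Step 1.

*Step 2: fixing the input along these trajectories.* Write $T_O^*=T^*_{F,O}$. Take $K_l,u_l,\tau_l$ from (C), and choose $\beta>0$ with $\tau_l+\beta<\min_{K_l}\psi$ for all $l$.

By Lusin's theorem, $T_O^*$ is continuous on a compact subset of $K$ of nearly full measure. Apply Step 1 on that subset, with $T_O^*+\beta$ in place of $\psi$. This gives a smooth $k$ and a compact $C\subset K$ such that $|K\setminus C|<\gamma$ and $\tau_k<T_O^*+\beta$ on $C$.

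The set

$$Y=\{\phi_t(x)\mid x\in C,\ 0\le t\le\tau_k(x)\}\subset O$$

is compact, because $\tau_k$ is upper semicontinuous. For $y=\phi_t(x)\in Y$, the inequality $T_O^*(x)\le t+T_O^*(y)$ gives

$$\tau_k(y)=\tau_k(x)-t<T_O^*(y)+\beta.\tag{13}$$

Let $\mathcal R$ be the compact set of pairs $(y,\tau_l-t)$, where $0\le t\le\tau_l$ and $y$ is the state reached at time $t$ from a point of $K_l$ under $u_l$. Every $(y,r)\in\mathcal R$ satisfies $T_O^*(y)\le r$. The set

$$X=\{y\mid\tau_k(y)\ge r+\beta\text{ for some }(y,r)\in\mathcal R\}$$

is compact by upper semicontinuity, and it is disjoint from $Y$ by (13). Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near $Y$ and has compact support in $O\setminus X$. Assertion 2 follows, since each trajectory from $x\in C$ lies in $G$ at times arbitrarily close to $\tau_k(x)$.

For assertion 1, start the restricted system at $x\in K_l$ and apply $u_l$. If the trajectory never meets the support of $\chi$, it lies in $G$ at time $\tau_l$. Otherwise, let it first meet the support at time $t$ and state $y$, and use $v=k$ from then on. Since $y\notin X$, it enters $G$ within $O$ before time

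$$t+(\tau_l-t)+\beta<\psi(x).$$

The restriction is therefore admissible. ∎
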